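# A Short Proof of the Principle of Optimality for the Robustness-Performance Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

When the rewards of a Markov decision process are only known to lie in a given set, a policy can be judged by a weighted sum of its nominal and worst-case returns. A theorem of Xu and Mannor states that, for a finite horizon and state-wise independent uncertainty, the best weighted sum over all randomized history dependent policies obeys a Bellman recursion. In this paper we derive this theorem from a single three-line identity. The proof needs no minimax theorem, no duality, no reduction to Markovian policies, and no induction beyond the definition of the recursion itself. The identity also characterizes all optimal policies, and for polyhedral uncertainty it leads to the whole Pareto curve.

## 1 Introduction

The rewards of a Markov decision process (MDP) are often estimates. A policy tuned to the estimates may be fragile, while a policy tuned to the worst case may give up too much. Xu and Mannor ([1]) studied this Robustness-Performance (RP) tradeoff by maximizing a weighted sum of the two criteria. Their main theorem ([1, Theorem 1]) is a principle of optimality for this sum. They omit its proof and refer to the backward induction used in robust decision problems (e.g., [2, 3]).

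That induction needs an additional idea here. The uncertainty set may couple the actions of a state, and the decision maker may use the whole history, while Nature picks only one reward vector per state. Hence the worst case of a policy is in general *not* the average of its worst cases after the separate histories (see Section 5). The literature offers three ways around this difficulty.

First, one may apply the minimax theorem in every state to obtain a saddle point, and then verify by dynamic programming that the local saddle points form a global one. This is the usual approach for convex state-wise independent sets ([4, 5]; see [6] for a recent account of the duality theory).

Second, one may replace the policy by a Markovian one with the same state-action probabilities, using the theorem of Derman and Strauch ([7]), which is proved by forward induction. For Markovian policies, reward uncertainty acts as a penalty on the mixed action, as E. Derman, Geist and Mannor ([8]) showed in the discounted setting. A backward induction over mixed actions then finishes the proof.

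Third, Wang, Si, Blanchet and Zhou ([9]) showed that convexity of the decision maker's set of mixed actions can take the place of the minimax interchange. They treat discounted problems with time-varying uncertain transitions, where Nature's choices at different stages interact through the law of the trajectory. Their result is the closest in spirit to our argument, and avoiding the minimax theorem is thus not new in itself.

In this paper we compute the weighted sum of an *arbitrary* policy exactly. It equals the solution of the recursion minus a sum of nonnegative terms, one per state. The upper bound and its attainment are both read off this formula, so no saddle point, equivalent policy or stage-by-stage adversary has to be constructed.

The ingredients are classical. Conditioning the action on the current state alone is the device behind [7], although we do not use the theorem proved there. Adding a telescoping sum to the reward is potential-based shaping ([10]). It also underlies the performance difference lemma ([11]) and its versions for stationary policies in regularized MDPs (e.g., [12]). Our contribution is to note that, applied directly to a history dependent policy, these two steps are the entire proof.

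Section 2 fixes the notation. Section 3 proves the theorem and deduces the shape of the tradeoff curve. Section 4 shows how much of the argument survives when the transition probabilities are uncertain. Section 5 works out an example, and Section 6 concludes.

## 2 Finite horizon MDPs and RP tradeoffs

We use the model of [1, Section 3.1]. The finite state set is a disjoint union of stages $S_1,\dots,S_N$, with $S_1=\{s_1\}$, and there are no terminal rewards. A state $s\in S_t$ with $t<N$ has a finite nonempty action set $A_s$, transition probabilities $p(\cdot|s,a)$ on $S_{t+1}$, and nominal rewards $\bar r(s,a)$. We write $\Delta_s$ for the probability simplex on $A_s$.

The true reward vector $\mathbf r_s=(r(s,a))_{a\in A_s}$ lies in a nonempty compact set $\mathfrak R_s$, and the uncertainty set is $\mathfrak R=\prod_s\mathfrak R_s$. In [1] each $\mathfrak R_s$ is a polytope, which we assume only in Section 3.2.

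Let $\Pi^{HR}$ be the set of randomized history dependent policies. For $\pi\in\Pi^{HR}$, $s\in S_t$ and $\lambda\in[0,1]$, define

$$
\begin{aligned}
P_t(\pi,s)&\triangleq \mathbb E_\pi\Big\{\sum_{i=t}^{N-1}\bar r(s_i,a_i)\,\Big|\,s_t=s\Big\},\\
R_t(\pi,s)&\triangleq \min_{\mathbf r\in\mathfrak R}\mathbb E_\pi\Big\{\sum_{i=t}^{N-1} r(s_i,a_i)\,\Big|\,s_t=s\Big\},\\
c_t^\lambda(s)&\triangleq \max_{\pi\in\Pi^{HR}}\big\{\lambda P_t(\pi,s)+(1-\lambda)R_t(\pi,s)\big\}.
\end{aligned}
$$

In particular $c_N^\lambda\equiv0$. The proof will show that the last maximum is attained. The condition $s_t=s$ may mean that the process is started at $s$, or that it is started at $s_1$ and conditioned on reaching $s$, when this has positive probability. The proof of Theorem 1 covers both readings.

## 3 The principle of optimality for MDPs with uncertain rewards

In this section we first prove the theorem for a given weight, and then let the weight vary.

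### 3.1 Fixed weight case

**Theorem 1** (Xu and Mannor [1]). *For every $\lambda\in[0,1]$, $t<N$ and $s\in S_t$,*

$$
\begin{aligned}
c_t^\lambda(s)=\max_{\mathbf q\in\Delta_s}\Big\{&\min_{\mathbf r_s\in\mathfrak R_s}\Big[\lambda\sum_{a\in A_s}\bar r(s,a)q(a)+(1-\lambda)\sum_{a\in A_s}r(s,a)q(a)\Big]\\
&+\sum_{s'\in S_{t+1}}\sum_{a\in A_s}p(s'|s,a)q(a)c_{t+1}^\lambda(s')\Big\}.
\end{aligned}
$$

*Proof.* Write $r^\lambda=\lambda\bar r+(1-\lambda)r$. Let $v$ be the solution of the asserted recursion. That is, $v=0$ on $S_N$, and at every other state $u$,

$$
v(u)\triangleq\max_{\mathbf q\in\Delta_u}f_u(\mathbf q),\qquad
f_u(\mathbf q)\triangleq\min_{\mathbf r_u\in\mathfrak R_u}\sum_{a}q(a)\Big[r^\lambda(u,a)+\sum_{u'}p(u'|u,a)v(u')\Big].
\tag{1}
$$

The extrema exist by compactness and continuity. We have to show that $c_t^\lambda(s)=v(s)$ for all $t<N$ and $s\in S_t$.

Fix any $\pi\in\Pi^{HR}$, and take all probabilities given $s_t=s$. For $u\in S_i$ with $t\le i<N$, let $\mu_u$ be the probability that $s_i=u$. Let $\mathbf q_u\in\Delta_u$ be the law of $a_i$ given $s_i=u$, chosen arbitrarily if $\mu_u=0$. Neither depends on $\mathbf r$. On every trajectory, $\sum_{i=t}^{N-1}[v(s_{i+1})-v(s_i)]=-v(s)$. Since $1-\lambda\ge0$, this gives

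$$
\begin{aligned}
\lambda P_t(\pi,s)&+(1-\lambda)R_t(\pi,s)\\
&=v(s)+\min_{\mathbf r\in\mathfrak R}\mathbb E_\pi\sum_{i=t}^{N-1}\big[r^\lambda(s_i,a_i)+v(s_{i+1})-v(s_i)\big]\\
&=v(s)+\min_{\mathbf r\in\mathfrak R}\sum_u\mu_u\Big\{\sum_a q_u(a)\Big[r^\lambda(u,a)+\sum_{u'}p(u'|u,a)v(u')\Big]-v(u)\Big\}\\
&=v(s)-\sum_u\mu_u\big[v(u)-f_u(\mathbf q_u)\big].
\end{aligned}
\tag{2}
$$

The second equality holds because $(s_i,a_i,s_{i+1})=(u,a,u')$ has probability $\mu_uq_u(a)p(u'|u,a)$. The third holds because $\mathfrak R$ is a product and the term of $u$ involves only $\mathbf r_u$.

By (1), every term of the last sum is nonnegative. All the terms vanish if $\pi$ plays a fixed maximizer of $f_u$ at each state $u$. Hence the maximum over $\pi$ is attained and equals $v(s)$. $\square$

Identity (2) also tells us exactly which policies are optimal.

**Corollary 1.** *A policy $\pi\in\Pi^{HR}$ attains $c_t^\lambda(s)$ if and only if $\mathbf q_u$ maximizes $f_u$ at every state $u$ with $\mu_u>0$.*

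### 3.2 Varying weight case (polyhedral uncertainty)

Xu and Mannor use Theorem 1 to trace the tradeoff curve by parametric linear programming. The shape of this curve can also be read directly from (1).

Write $f_u^\lambda$ for $f_u$, and put $P(\pi)=P_1(\pi,s_1)$ and $R(\pi)=R_1(\pi,s_1)$. A policy is *$\lambda$-optimal* if it attains $c_1^\lambda(s_1)$. A Markovian policy is *$\lambda$-greedy* if it plays a maximizer of $f_u^\lambda$ at every nonterminal $u$. By Corollary 1, a $\lambda$-greedy policy is $\lambda$-optimal. We use *Pareto efficient* in the usual sense: no other policy is at least as good in both $P$ and $R$ and better in one of them.

**Proposition 1.** *Suppose that every $\mathfrak R_u$ is a polytope.*

1. *Each $c_t^\lambda(s)$ is continuous and piecewise linear in $\lambda$. There are $0=\lambda_0<\dots<\lambda_n=1$ and policies $\pi_1,\dots,\pi_n$ such that $\pi_j$ is $\lambda$-greedy for all $\lambda\in[\lambda_{j-1},\lambda_j]$.*
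2. *The pairs $(P,R)$ of the Pareto efficient policies form the polygonal line $L$ through the points $z_j=(P(\pi_j),R(\pi_j))$, $j=1,\dots,n$. Every point of $L$ is attained by a Markovian policy. A policy is Pareto efficient if and only if it is $\lambda$-optimal for some $\lambda\in(0,1)$.*

*Proof.* 1. Let $\mathbf r^1,\dots,\mathbf r^m$ be the vertices of $\mathfrak R_u$. The polytopes

$$
\{\mathbf q\in\Delta_u:\ \mathbf q^\top\mathbf r^k\le\mathbf q^\top\mathbf r^l\text{ for all }l\},\qquad k=1,\dots,m,
$$

cover $\Delta_u$ and do not depend on $\lambda$, and $f_u^\lambda$ is linear on each of them. So the maximum in (1) may be taken over the finite set $V_u$ of their vertices.

Suppose the values at the stage after $u$ are continuous and piecewise linear in $\lambda$, as they are at stage $N$. Then so are the functions $\lambda\mapsto f_u^\lambda(\mathbf q)$ for $\mathbf q\in V_u$, and so is their maximum. This proves the first claim by backward induction.

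Now cut $[0,1]$ into finitely many closed intervals on which all these functions are affine and inside which no two of them cross. On each interval and at each $u$, one element of $V_u$ is a maximizer throughout. These elements define $\pi_j$.

2. Each $\pi_j$ is optimal for the midpoint of its interval. For $j<n$, mix $\pi_j$ and $\pi_{j+1}$ state by state, with weights $1-\theta$ and $\theta$. The function $f_u^{\lambda_j}$ is concave, being a minimum of linear functions, so the mixture is $\lambda_j$-greedy. As $\theta$ runs over $[0,1]$, its pair $(P,R)$ moves continuously from $z_j$ to $z_{j+1}$ within the line $\lambda_jP+(1-\lambda_j)R=c_1^{\lambda_j}(s_1)$.

Thus every point of $L$ is attained by a Markovian policy that is $\lambda$-optimal for some $\lambda\in(0,1)$. Any policy that is optimal for such a $\lambda$ is efficient, since a policy dominating it would have a larger weighted sum.

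Conversely, let $\pi$ be efficient. The weights $0$ and $1$ give $R(\pi)\le R(\pi_1)$ and $P(\pi)\le P(\pi_n)$. If $P(\pi)\le P(\pi_1)$, put $z=z_1$. Otherwise choose $z\in L$ with first coordinate $P(\pi)$. This point is optimal for some $\lambda<1$, so its second coordinate is at least $R(\pi)$. In both cases $z\ge(P(\pi),R(\pi))$ componentwise, and efficiency forces equality. Hence the pair of $\pi$ lies on $L$, and $\pi$ is $\lambda$-optimal for some $\lambda\in(0,1)$. $\square$

## 4 The principle of optimality in MDPs with uncertain transition probabilities

In this section the transition probabilities are uncertain too. The nominal and worst-case models may then induce different conditional laws $\mathbf q_u$, so (2) is lost. Indeed, [1, Section 4] gives an example in which the best tradeoff requires a non-Markovian policy. For the purely robust criterion $\lambda=0$ there is only one law, and one extra step recovers the known robust recursion (cf. [4, 9]).

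Let $\xi_u=(\mathbf r_u,p(\cdot|u,\cdot))$ range over a nonempty compact set $\mathfrak U_u$, independently for different states. Put $w=0$ on $S_N$, and elsewhere

$$
w(u)\triangleq\max_{\mathbf q\in\Delta_u}\min_{\xi_u\in\mathfrak U_u}g_u(\mathbf q,\xi_u),\qquad
g_u(\mathbf q,\xi_u)\triangleq\sum_aq(a)\Big[r(u,a)+\sum_{u'}p(u'|u,a)w(u')\Big].
$$

**Proposition 2.** *For the process started at $s\in S_t$,*

$$
\max_{\pi\in\Pi^{HR}}\ \min_{\xi\in\prod_u\mathfrak U_u}\ \mathbb E_\pi^\xi\sum_{i=t}^{N-1}r(s_i,a_i)=w(s).
$$

*Proof.* For fixed $\pi$ and $\xi$, telescoping as in (2) shows that the expected reward equals

$$
w(s)+\sum_u\mu_u\big[g_u(\mathbf q_u,\xi_u)-w(u)\big].
$$

If $\pi$ plays a fixed maximin mixed action at each state, every term of the sum is nonnegative, whatever $\xi$ is. For an arbitrary $\pi$, the pair $(\mu_u,\mathbf q_u)$ depends only on the parameters of the stages before $u$. So Nature can go through the stages in increasing order and choose each $\xi_u$ to minimize $g_u(\mathbf q_u,\cdot)$. This makes every term nonpositive. $\square$

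## 5 A worked example

Let $N=3$, with one state in each stage. The first state $s_1$ and the second state $u$ both have actions $1$ and $2$. The rewards at $s_1$ are known to be zero. At $u$ the nominal reward vector is $(1,0)$, and $\mathfrak R_u$ is the segment from $(1,0)$ to $(0,1)$. For $\mathbf q=(x,1-x)$,

$$
f_u^\lambda(\mathbf q)=\lambda x+(1-\lambda)\min\{x,1-x\}.
$$

Hence $c_1^\lambda(s_1)=\max\{1/2,\lambda\}$, and the Pareto curve is the segment from $(P,R)=(1/2,1/2)$ to $(1,0)$.

Consider the policy that tosses a fair coin at $s_1$ and repeats the same action at $u$. After either history its worst-case reward is $0$. Yet $R=1/2$, because one reward vector has to serve both histories. So the worst case cannot be evaluated history by history.

For $\lambda<1/2$ the only maximizer of $f_u^\lambda$ is $(1/2,1/2)$, and this policy does not play it after either history. The policy is nevertheless optimal, as Corollary 1 predicts, since $\mathbf q_u=(1/2,1/2)$.

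## 6 Concluding remarks

We proved the principle of optimality of [1] for all weights, all states and all randomized history dependent policies. The proof uses a telescoping sum and the fact that a separable sum is minimized over a product set term by term. It is short because it groups the expected reward by states, which is how Nature's choices are indexed, so individual histories never have to be examined.

The gain is in the proof rather than in computation. The sets $V_u$ of Section 3.2 may be large, and we claim no improvement over the parametric simplex method of [1]. The infinite horizon linear programs of [1] do not rely on Theorem 1 and are not treated here.

## References

[1] H. Xu and S. Mannor. The robustness-performance tradeoff in Markov decision processes. In *Advances in Neural Information Processing Systems 19*, pages 1537–1544, 2006.

[2] G. N. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 30(2):257–280, 2005.

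[3] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 53(5):780–798, 2005.

[4] H. Xu and S. Mannor. Distributionally robust Markov decision processes. *Math. Oper. Res.*, 37(2):288–300, 2012.

[5] W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 38(1):153–183, 2013.

[6] J. Grand-Clément. Robust Markov decision processes: An introduction using convex optimization and game theory. arXiv:2611.06672, 2026.

[7] C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 37(1):276–278, 1966.

[8] E. Derman, M. Geist, and S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. In *Advances in Neural Information Processing Systems 34*, 2021.

[9] S. Wang, N. Si, J. Blanchet, and Z. Zhou. On the foundation of distributionally robust reinforcement learning. arXiv:2311.09018, 2023, revised 2025.

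[10] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *Proc. 16th International Conference on Machine Learning*, pages 278–287, 1999.

[11] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *Proc. 19th International Conference on Machine Learning*, pages 267–274, 2002.

[12] B. O'Donoghue. On the connection between Bregman divergence and value in regularized Markov decision processes. arXiv:2210.12160, 2022.
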